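# On the uniform collapse of infinite-depth finite-width ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the input-output map of a ReLU residual network with Gaussian weights, fixed width $n$ and infinite depth. Hayou showed that the post-activations of a given input do not vanish at any finite depth horizon $t$. We ask whether some input, chosen with knowledge of all the weights, keeps the network active as $t\to\infty$. At every width the answer is no: the network converges uniformly on bounded sets to a random retraction onto the negative orthant. Almost surely, every input with non-zero post-activations has an exponential decay rate, and exactly $n$ rates occur:
$$\gamma_k=\frac{k}{4(1-2^{-k})},\qquad k=1,\dots,n.$$
Here $k$ is the number of neurons that never switch off for good. These inputs split into $2^n-1$ cells, which meet like the level sets of $\arg\max$. The smallest cell is a single, uniformly distributed ray. Along it the pre-activations tend to zero, while the gradients grow exponentially if and only if $n\ge3$. The proof rests on an exact identity showing that the inverse network contracts angles at every width.

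## 1 Introduction

Large-depth limits describe what a network does to its inputs before training. For residual networks (ResNets) of depth $L$ with branches scaled by $L^{-1/2}$, the limit is a stochastic differential equation (SDE) in which depth plays the role of time. Three lines of work are relevant here.

- *Finite horizons.* Diffusion limits of ResNets were obtained in [1, 2, 3], and the width and depth limits were shown to commute in [4]. The closest work is Hayou [1]. It introduces *collapse*, the event that all post-activations vanish, and proves that a given active input does not collapse in finite time. It also finds a growth constant for the post-activation norm that changes sign between widths 3 and 4.

- *Long horizons, one input.* Narrow feedforward ReLU networks die at a finite depth [5]. For feedforward leaky ReLU networks, the growth exponent of a fixed input is computed in [6]. Lyapunov exponents for an i.i.d. matrix model of the Jacobian are computed in [7].

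- *Long horizons, several inputs.* Normalized networks with wide blocks give isotropic flows on the sphere, which can synchronize their inputs [8, 9]. There, isotropy reduces the angle between two inputs to a one-dimensional diffusion. The network of [1] is not isotropic, and its gates are correlated with its Jacobian.

Consider the network of [1] on a long horizon. *Is there an input that escapes collapse forever?* A fixed input follows a time-changed Brownian motion, and Brownian motion eventually hits the negative orthant. This says nothing about inputs that depend on the weights. In other stochastic flows, exceptional points behave very differently from typical ones and can have full Hausdorff dimension [10]. Here such points might well exist, because at every finite horizon the network is a homeomorphism, so some inputs still activate all $n$ neurons.

Our contributions are the following.

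1. We show that the inverse network has an explicit stationary law and contracts angles, at every width $n\geq 2$ (Proposition 2).
2. We prove that all inputs collapse together, with a sharp uniform rate, and that exactly one ray is sent to the origin (Theorem 1).
3. We find the decay rate of every input, and the dimension, topology and adjacency of the cells on which the rates occur (Theorem 2).
4. We show that gradients along the exceptional ray change regime between widths 2 and 3 (Theorem 3).

We know of no earlier long-horizon result for this network that holds simultaneously for all inputs.

Several ideas are borrowed. Changes of variables on the projective bundle give lower bounds on Lyapunov exponents in [11, 12]. We use one to get an upper bound, through an identity of Jarzynski type [13]. Passing from a negative exponent to a contracting neighbourhood is classical [14], as is combining it with controllability [15]. Single exceptional points are known for random circle maps; see [16]. All proofs are in the appendix.

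## 2 The infinite-depth flow

Let $\phi(z)=\max(z,0)$, applied coordinatewise. For $t>0$, consider the ResNet
$$Y_0=x\in\mathbb R^n,\qquad Y_l=Y_{l-1}+\sqrt{t/L}\;G_l\,\phi(Y_{l-1}),\quad l=1,\dots,L, \tag{1}$$
where the $G_l$ are independent $n\times n$ matrices with i.i.d. standard Gaussian entries. The network of [1] corresponds to $t=1/n$, with $x$ the embedded input. To convert our rates to the time scale of [1], divide them by $n$.

Let $(W_t)_{t\in\mathbb R}$ be an $n\times n$ matrix of independent two-sided Brownian motions with $W_0=0$. Denote by $\Phi_{s,t}$ the flow of
$$dX_t=dW_t\,\phi(X_t), \tag{2}$$
and write $\Phi_t=\Phi_{0,t}$. We use the notation
$$K=(-\infty,0]^n,\qquad U=\mathbb R^n\setminus K,\qquad \sigma(x)=|\phi(x)|=\operatorname{dist}(x,K),$$
$$D(x)=\operatorname{diag}(\mathbf 1_{x^i>0}),\qquad N(x)=\operatorname{tr}D(x).$$
Thus $U$ is the set of active inputs, and $N$ counts the active neurons.

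Let $S$ be the unit sphere. For a positively homogeneous map $F$, put $\|F\|_S=\sup_S|F|$, and let $\bar F=F/|F|$ be the induced map on $S$. The derivative of $F$ is $\nabla F$. Let $\mu$ be the uniform probability measure on $S\cap U$. By symmetry,
$$\int\sigma^2d\mu=\kappa,\qquad \int N\,d\mu=n\kappa=2\gamma_n,\qquad\text{where }\kappa=\frac1{2(1-2^{-n})}. \tag{3}$$

**Proposition 1.**

*(a) Almost surely, every $\Phi_{s,t}$ is a positively homogeneous homeomorphism of $\mathbb R^n$ that fixes $K$ pointwise.*

*(b) As $L\to\infty$, the map $x\mapsto Y_L$ converges in law to $\Phi_t$, for the topology of uniform convergence on bounded sets.*

*(c) For each $t$, the map $\Phi_t$ is almost surely a $C^1$ diffeomorphism of $U$.*

The proof is in Appendix B. By (a), $\Phi_t(U)=U$, so no active input collapses in finite time.

When $n=1$, we have $\Phi_t(x)=xe^{W_t-t/2}$ for $x>0$, as found in [1]. All active inputs then decay at rate $\gamma_1=1/2$. To treat larger widths, we first run the network backwards.

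## 3 The inverse network

Let $\Psi_t=\Phi_{-t,0}^{-1}$ and $B_t=W_{-t}$ for $t\ge0$.

**Proposition 2 (The inverse network contracts angles).** *Let $\theta\sim\mu$ be independent of $W$.*

*(a) The process $Z_t=\Psi_t(x)$ solves $dZ_t=(dB_t+\mathrm{Id}\,dt)\,\phi(Z_t)$.*

*(b) The process $\bar\Psi_t(\theta)$ is stationary, and $\mathbb E\log|\Psi_t(\theta)|=\gamma_nt$.*

*(c) If $n\ge2$, there is a constant $C_n$ such that for all $t\geq0$,*
$$\mathbb E\log\|\nabla\bar\Psi_t(\theta)\|\le C_n-\kappa t .$$

The proof is in Appendices B and C. Part (c) is the main estimate of the paper. The stretching of angles depends on the joint law of the direction $\theta_t=\bar\Psi_t(\theta)$ and a transported unit tangent vector $u_t$, and we have no formula for this law. However, when $u_0$ is uniform, we prove the exact identity
$$\mathbb E\exp\int_0^t\Big((n-1)|D(\theta_s)u_s|^2+\sigma(\theta_s)^2-N(\theta_s)\Big)ds=1. \tag{4}$$
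By Jensen's inequality, $u_s$ then puts no more weight on the active neurons, on average, than a uniformly random tangent vector would. This is enough for contraction.

## 4 General width $n\ge1$

### 4.1 Uniform collapse

**Theorem 1 (All inputs collapse).** *For every $n\ge1$, the following statements hold almost surely.*

*(a) As $t\to\infty$, $\Phi_t$ converges uniformly on bounded sets to a continuous map $\Phi_\infty$. This map fixes $K$ and sends $U$ into $\partial K$. Moreover,*
$$\lim_{t\to\infty}\frac1t\log\|\phi\circ\Phi_t\|_S=\lim_{t\to\infty}\frac1t\log\|\Phi_t-\Phi_\infty\|_S=-\frac12 .$$

*(b) There is exactly one $\xi\in S$ with $\Phi_\infty(\xi)=0$. The law of $\xi$ is $\mu$.*

*(c) The process $\xi_t=\bar\Phi_t(\xi)$ is stationary and ergodic, and*
$$\lim_{t\to\infty}\frac1t\log|\Phi_t(\xi)|=\lim_{t\to\infty}\frac1t\log|\phi(\Phi_t(\xi))|=-\gamma_n .$$

The proof, in Appendix D, is an induction on the width. It combines three independent events.

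- The earlier layers, read backwards, shrink a small spherical cap forever.
- A short block of layers sends every direction outside this cap close to $K$.
- The later layers keep one neuron switched off for each input near $K$, which reduces the width.

These events occur together at a positive density of depths. Only one ray can pass through the cap every time.

### 4.2 Post-activation norm

For $x\in U$, let $I(x)=\{i:\Phi_\infty(x)^i=0\}$. This set is non-empty by Theorem 1(a). For non-empty $I\subset[n]=\{1,\dots,n\}$, let $\Sigma_I=\{x\in U:I(x)=I\}$.

**Theorem 2 (The decay rate of every input).** *The following statements hold almost surely.*

*(a) For every $x\in U$, the neurons that are active at arbitrarily large times are exactly those in $I(x)$, and*
$$\lim_{t\to\infty}\frac1t\log|\phi(\Phi_t(x))|=-\frac{k}{4(1-2^{-k})},\qquad k=|I(x)|.$$

*(b) Each of the $2^n-1$ sets $\Sigma_I$ is a non-empty embedded $C^1$ submanifold, homeomorphic to $\mathbb R^{n+1-|I|}$.*

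*(c) The closure of $\Sigma_I$ in $U$ is $\bigcup_{I'\supset I}\Sigma_{I'}$.*

The proof is in Appendix E. The possible rates are $\frac12,\frac23,\frac67,\frac{16}{15},\dots$, and each of the first $n$ is attained.

Label an input by the last neuron to remain active. Theorem 2 says that this random classifier has $n$ open connected classes. Any $k$ of them meet along one cell of codimension $k-1$, and all of them meet along the ray through $\xi$. The classes of $x\mapsto\arg\max_ix^i$ on $U$ meet in the same way.

*Remark.* In our time scale, Theorem 1 of [1] gives $\gamma_n-1$ as the mean growth rate of $\log\sigma(X_t)$ for an active Gaussian input. It is derived from a pathwise formula, (5) below, together with a sign symmetry of the coordinates of $X_t$. The symmetry holds at $t=0$, so $\gamma_n-1$ is the exact initial slope. For $n\ge2$ it cannot persist, because $N(X_t)\to1$ for almost every active input. Its consequence $\mathbb EN=2\gamma_n$ does hold at all depths along the ray through $\xi$.

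### 4.3 Gradients

**Theorem 3 (Gradients on the exceptional ray).** *The limit*
$$\chi_n=\lim_{t\to\infty}\frac1t\log\|\nabla\Phi_t(\xi)\|$$
*exists almost surely and is deterministic. It satisfies $\gamma_n-1\le\chi_n\le\gamma_n$, and*
$$\chi_1=-\tfrac12,\qquad\chi_2=0,\qquad\chi_n>0\quad\text{for all }n\ge3 .$$
*Moreover, almost surely, $\liminf_{t\to\infty}t^{-1}\log\|\nabla\Phi_t(x)\|\ge\chi_{|I(x)|}$ for every $x\in U$.*

The proof is in Appendix F. The constant $\gamma_n-1$ of [1] reappears here as a lower bound on gradient growth. It is positive for $n\ge4$, so width 3 needs a separate argument.

## 5 Practical implications

**Large weight variance.** In (1), increasing $t$ is the same as increasing the variance of the weights. At infinite width this makes the activations grow exponentially [1, 4]. At fixed width and infinite depth, it eventually makes the post-activations vanish uniformly on bounded sets. No bounded choice of inputs, even one adapted to the weights, prevents this.

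**Bounded activations do not imply bounded gradients.** Almost surely, $\sup_t\|\Phi_t\|_S<\infty$. Yet for $n\ge3$ the gradients grow exponentially on a set of codimension two, and hence so does the Lipschitz constant.

## 6 Conclusion, discussion, and limitations

We determined the long-horizon behaviour of every input of the infinite-depth ReLU ResNet, at every finite width. The rates are explicit because the inverse network has an explicit stationary law.

The results concern initialization, without biases, in the limit $L\to\infty$ followed by $t\to\infty$. The proof uses rare events and gives no useful bound on when collapse begins, so the results should not be read as predictions for wide networks at the standard horizon $t=1/n$. We have not computed $\chi_n$ for $n\ge3$, nor determined the regularity of $\Phi_\infty$ beyond continuity.

# Appendix

## A Review of stochastic flows

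We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$. We use the Burkholder–Davis–Gundy (BDG) inequality, the Cameron–Martin theorem, and the ergodic theorems of Birkhoff and Furstenberg–Kesten. We also use the following results.

**(F1) Flows** [17, Ch. 4]. An SDE with globally Lipschitz coefficients generates a flow of homeomorphisms $\Phi_{s,t}$, jointly continuous in $(s,t,x)$. Suppose also that the diffusion coefficients and the Itô and Stratonovich drifts are smooth with bounded derivatives of all orders. Then $t\mapsto\Phi_{-t,0}^{-1}$ solves the Stratonovich equation driven by $W_{-t}$, with the sign of the Stratonovich drift reversed.

**(F2) Kolmogorov's criterion** [17, §1.4]. Let $G$ be a random field on a fixed ball, with values in a separable Banach space. Suppose $\|G(x)-G(y)\|_p\le C_p|x-y|^\beta$ for all $p$. For $\alpha<\beta$, there is a version whose $\alpha$-Hölder constant has all moments, bounded in terms of the $C_p$. For a family with common constants $C_p$, pointwise convergence in probability therefore implies uniform convergence in probability.

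By BDG and Gronwall's lemma, the hypothesis holds with $\beta=1$ for the paths on $[0,T]$ of a Lipschitz SDE and of its Euler schemes. The constants depend only on $p$, $T$, the dimension and the Lipschitz constant.

**(F3) Barlow–Yor inequality** [18, Ch. XI, §2]. The local times of a continuous martingale $M$ satisfy $\|\sup_aL_T^a\|_p\le C_p\|\langle M\rangle_T^{1/2}\|_p$.

**(F4) Positivity** [19]. A uniformly elliptic diffusion with Lipschitz coefficients, killed on leaving a smooth bounded connected domain, has a strictly positive transition density in that domain.

**(F5) Brown's theorem** [20]. A space that is an increasing union of a sequence of open subsets homeomorphic to $\mathbb R^d$ is homeomorphic to $\mathbb R^d$.

## B Some technical results

### B.1 Proof of Propositions 1(a), 1(b) and 2(a)

Proposition 1(a) follows from (F1), pathwise uniqueness and continuity. The network (1) is the Euler scheme of (2). It converges in $L^2$ for each $x$, so (F2) gives Proposition 1(b).

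For Proposition 2(a), take a smooth function $\eta$ equal to $\phi$ outside $[-1,1]$, and put $\phi_\varepsilon(z)=\varepsilon\eta(z/\varepsilon)$. Both $\phi_\varepsilon$ and $\phi_\varepsilon\phi_\varepsilon'$ converge uniformly to $\phi$, with uniformly bounded Lipschitz constants.

The equation $dX=dW\phi_\varepsilon(X)$ has Stratonovich drift $-\frac12\phi_\varepsilon\phi_\varepsilon'$. By (F1), its inverse flow $\Psi^\varepsilon$ solves the Itô equation
$$dZ=dB\,\phi_\varepsilon(Z)+(\phi_\varepsilon\phi_\varepsilon')(Z)\,dt .$$
By Gronwall's lemma and (F2), both flows converge locally uniformly in probability. Passing to the limit in $\Phi^\varepsilon_{-t,0}\circ\Psi^\varepsilon_t=\mathrm{id}$ proves the claim for rational $t$. Continuity gives it for all $t$. ∎

Thus $\Psi$ is the flow (2) driven by $B_t+t\,\mathrm{Id}$. On a bounded time interval, its law is equivalent to that of $\Phi$, with a density in every $L^p$.

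### B.2 Itô formulas

Let $c\in\{0,1\}$, let $B$ be any matrix Brownian motion, and let $Z_t(x)$ solve $dZ=(dB+c\,\mathrm{Id}\,dt)\phi(Z)$ from $x\in U$. The case $c=0$ describes $\Phi$, and the case $c=1$ describes $\Psi$. Write $D_t=D(Z_t)$ and $N_t=N(Z_t)$, and define $J_t=J_t(x)$ by
$$dJ_t=(dB_t+c\,\mathrm{Id}\,dt)D_tJ_t,\qquad J_0=\mathrm{Id}.$$
Both $J$ and $J^{-1}$ solve linear equations with bounded coefficients. Their suprema over $[0,T]$ therefore have all moments, uniformly in $x$. Since $\phi(z)=D(z)z$, we have $J_tx=Z_t$.

Apply $J_t$ to a fixed orthonormal basis. Let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of the images, and let $v_k$ be the volume spanned by the first $k$ images. Put
$$g_j=|D_tq_j|^2\in[0,1],\qquad dM_j=q_j^\top dB_t\,D_tq_j .$$
Then $\sum_jg_j=N_t$ and $d\langle M_i,M_j\rangle=\delta_{ij}g_j\,dt$.

**Lemma 1.** *There is a real Brownian motion $\beta$ such that*
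$$d\log\sigma(Z_t)=d\beta_t+\big(\tfrac12N_t-1+c\big)dt. \tag{5}$$
*Moreover, for $1\le k\le n$,*
$$d\log v_k=\sum_{j\le k}\Big[dM_j+\Big(\frac{n-k-1}2+c\Big)g_j\,dt\Big]. \tag{6}$$

For $c=0$, formula (5) is from [1]. For $D_t\equiv\mathrm{Id}$, formula (6) is the classical computation of [21].

*Proof.* The function $z\mapsto\phi(z)^2$ has a Lipschitz derivative, so Itô's formula applies to each coordinate. It gives
$$d\sigma^2=2\phi^\top dB\,\phi+(N_t+2c)\sigma^2dt.$$
The martingale part has quadratic variation $4\sigma^4dt$, and (5) follows.

For (6), let $Q=(q_1,\dots,q_k)$, $H=(dB+c\,\mathrm{Id}\,dt)D_tQ$, and $\Lambda=Q^\top H+H^\top Q$. Expanding $\frac12\log\det(\mathrm{Id}+\Lambda+H^\top H)$ to second order gives
$$d\log v_k=\operatorname{tr}(Q^\top H)+\tfrac12\operatorname{tr}(H^\top H)-\tfrac14\operatorname{tr}\Lambda^2 .$$
With $g=\sum_{j\le k}g_j$, the three traces equal $\sum_{j\le k}dM_j+cg\,dt$, then $ng\,dt$, and then $2(k+1)g\,dt$. ∎

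### B.3 Differentiability

**Lemma 2.** *Almost surely, all the maps $Z_t$ are $C^1$ on $U$. For each $x\in U$, almost surely $\nabla Z_t(x)=J_t(x)$ for all $t$. Moreover, for each $T$,*
$$\sup_{x\in U}\ \mathbb E\sup_{|y-x|\le\sigma(x)/2}\|\nabla Z_T(y)\|<\infty .$$

*Proof.* By the change of measure in B.1, we may take $c=0$. All suprema in time are over $[0,T]$. Fix $x,y\in U$, and set
$$\Delta=\sup_t|Z_t(x)-Z_t(y)|,\qquad \tau=\int_0^T\mathbf 1\{D(Z_t(x))\ne D(Z_t(y))\}\,dt .$$
If the $i$-th gates differ, then $|Z_t^i(x)|\le\Delta$. Since $d\langle Z^i\rangle=\sigma(Z)^2dt$, the occupation formula gives
$$\tau\le\frac{2\Delta\sum_i\sup_aL_T^a(Z^i(x))}{\inf_t\sigma(Z_t(x))^2}.$$
By (5), the variables $\sup_t(\sigma(Z_t(x))/\sigma(x))^{\pm1}$ have all moments, uniformly in $x$. Also $\|\Delta\|_p\le C|x-y|$. Hence (F3) and Hölder's inequality yield $\|\tau\|_p\le C|x-y|/\sigma(x)$.

Put $E_t=D(Z_t(y))-D(Z_t(x))$ and $R_t=Z_t(y)-Z_t(x)-J_t(x)(y-x)$. With $D_t=D(Z_t(x))$, we have
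$$d\big(J(y)-J(x)\big)=dB\,\big[D_t\big(J(y)-J(x)\big)+E_tJ(y)\big],\qquad dR=dB\,[D_tR+E_tZ(y)].$$
The matrix $E_t$ vanishes outside a set of times of measure $\tau$, and $|E_tZ_t(y)|\le\Delta$. BDG and Gronwall's lemma give
$$\Big\|\sup_t\|J_t(y)-J_t(x)\|\Big\|_p\le C\frac{|x-y|^{1/2}}{\sigma(x)^{1/2}},\qquad \Big\|\sup_t|R_t|\Big\|_p\le C\frac{|x-y|^{3/2}}{\sigma(x)^{1/2}} .$$

Rescale the ball of radius $\sigma(x)/2$ about $x$ to the unit ball. The first estimate and (F2) then give a continuous version of $J$ that satisfies the stated moment bound.

Now let $[x,y]\subset U$ be a segment with rational endpoints. Cut it into $m$ equal pieces and sum the second estimate. The total error is $O(m^{-1/2})$, so almost surely, for all $t$,
$$Z_t(y)-Z_t(x)=\int_0^1J_t(x+r(y-x))(y-x)\,dr .$$
By continuity this holds for all segments in $U$. Hence $Z_t$ is $C^1$ with derivative $J_t$. ∎

Applying Lemma 2 to both $\Phi$ and $\Psi$ proves Proposition 1(c).

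### B.4 Subnetworks

For non-empty $I\subset[n]$, let $\Pi_I$ be the coordinate projection. Let $\Phi^I_{s,t}$ be the flow on $\mathbb R^n$ of $dX=dW\,\Pi_I\phi(X)$. Its coordinates in $I$ form an autonomous copy of (2) of width $|I|$, which we call the *subnetwork* $I$. The displacement $\Phi^I_{s,t}(y)-y$ depends only on $y_I$, and is positively homogeneous.

**Lemma 3 (Locality).** *Fix $s$. Almost surely, the following holds for all $y$ and $T\geq s$. If one of the paths $\Phi_{s,t}(y)$ and $\Phi^I_{s,t}(y)$ has all its coordinates outside $I$ strictly negative for $s\le t\le T$, then the two paths agree on $[s,T]$.*

*Proof.* For rational $y$, this is local pathwise uniqueness. The hypothesis is an open condition on $y$, so continuity extends the conclusion to all $y$. ∎

Let $(P_k)$ be the statement that, at width $k$, almost surely
$$\limsup_{t\to\infty}t^{-1}\log\|\phi\circ\Phi_t\|_S\le-\tfrac12 .$$

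**Lemma 4.** *Assume $(P_{|I|})$. Almost surely, $\Phi^I_t$ converges uniformly on bounded sets to a map $\Phi_\infty^I$, and*
$$\limsup_{t\to\infty}t^{-1}\log\|\Phi^I_t-\Phi^I_\infty\|_S\le-\tfrac12.$$

*Proof.* Fix $\alpha\in(0,1)$. The point $y-\Pi_I\phi(y)$ is fixed by $\Phi^I$ and has norm at most $|y|$. Compare $y$ with this point, using (F2) and homogeneity. This gives
$$\sup_{k\le t\le k+1}|\Phi^I_{k,t}(y)-y|\le H_k\,|\Pi_I\phi(y)|^\alpha|y|^{1-\alpha}\qquad\text{for all }y.$$
The $H_k$ are identically distributed and integrable, so $H_k\le e^{o(k)}$ almost surely.

Let $m_k=\|\Phi_k^I\|_S\ge1$. By $(P_{|I|})$,
$$\sup_{k\le t\le k+1}\|\Phi^I_t-\Phi^I_k\|_S\le e^{-\alpha k/2+o(k)}m_k .$$
In particular $m_{k+1}\le(1+e^{-\alpha k/2+o(k)})m_k$, so $(m_k)$ is bounded. Sum the increments, and let $\alpha\uparrow1$. ∎

Under $(P_{|I|})$, the cone
$$O_{I,s}=\Big\{y:\ \sup_{t\ge s}\Phi^I_{s,t}(y)^j<0\ \text{ for all }j\notin I\Big\}$$
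is therefore open. By Lemma 3, $\Phi_{s,t}=\Phi^I_{s,t}$ on $O_{I,s}$ for all $t\ge s$.

## C Proof of Proposition 2(b) and (c)

For $n=1$, part (b) follows from $\Psi_t(1)=e^{B_t+t/2}$. Assume $n\ge2$.

**Two Jacobians.** Let $\mathcal V$ be the set of orthonormal pairs $z=(\theta,u)$ with $\theta\in U$. Let $m$ be the law on $\mathcal V$ under which $\theta\sim\mu$ and $u$ is uniform given $\theta$.

A positively homogeneous $C^1$ diffeomorphism $F$ of $U$ acts on $\mathcal V$ by
$$\hat F(\theta,u)=\Big(\bar F(\theta),\ \frac{\nabla\bar F(\theta)u}{|\nabla\bar F(\theta)u|}\Big).$$
Define $v_k$ from $\nabla F(\theta)$ and a basis that starts with $\theta,u$. Since $\nabla F(\theta)\theta=F(\theta)$, the pair $\hat F(z)$ equals $(q_1,q_2)$, and
$$|\nabla\bar F(\theta)u|=v_2/v_1^2,\qquad|\det\nabla\bar F(\theta)|=v_n/v_1^n .$$

A linear isomorphism $A$ between spaces of dimension $n-1$ induces a map of unit spheres with Jacobian $|\det A|/|Au|^{n-1}$. Change variables first in $\theta$ and then in $u$. For measurable $f\geq0$, this gives
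$$\int f\,dm=\int(f\circ\hat F)\,\mathcal J_F\,dm,\qquad \mathcal J_F=v_n^2\,v_1^{-2}\,v_2^{-(n-1)}. \tag{7}$$
No second derivative of $F$ is involved.

**Stationarity.** Take $F=\Phi_t$, and use (6) with $c=0$. The martingale part of $\log(v_n/v_1^n)$ is $(1-n)M_1+\sum_{j\ge2}M_j$. Its quadratic variation has rate $N+n(n-2)g_1$, and the drift is $-\frac12(N+n(n-2)g_1)$. So $v_n/v_1^n$ is an exponential martingale of mean one. Therefore
$$\mathbb E\int f(\bar\Psi_t(\theta))\,d\mu=\int f(\theta)\,\mathbb E|\det\nabla\bar\Phi_{-t,0}(\theta)|\,d\mu=\int f\,d\mu .$$
The Markov process $\bar\Psi_t(\theta)$ is thus stationary.

Now use (6) with $c=k=1$. Since $g_1=\sigma(q_1)^2$, formula (3) gives $\mathbb E\log|\Psi_t(\theta)|=\frac n2\kappa t=\gamma_nt$. This proves (b).

**The identity (4).** Again take $F=\Phi_t$. By (6), $\log\mathcal J_F$ has martingale part
$$(1-n)M_1+(3-n)M_2+2\sum_{j\ge3}M_j$$
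and drift
$$-N-(n-2)g_1-\tfrac12(n-1)(n-3)(g_1+g_2).$$
Half the rate of its quadratic variation is
$$\tfrac12\big[(n-1)^2g_1+(n-3)^2g_2+4(N-g_1-g_2)\big].$$
The last two expressions add up to $N-g_1-(n-1)g_2$. This equals $V(\hat\Phi_t(z))$, where
$$V(\theta,u)=N(\theta)-\sigma(\theta)^2-(n-1)|D(\theta)u|^2 .$$
Consequently $\mathcal J_{\Phi_t}(z)\exp(-\int_0^tV(\hat\Phi_s(z))ds)$ is an exponential martingale with bounded coefficients, and it has mean one.

Apply (7) with $F=\Phi_{-t,0}$, and note that $\Psi_s\circ\Phi_{-t,0}=\Phi_{-t,-s}$. We obtain
$$\mathbb E\int e^{-\int_0^tV(\hat\Psi_s(z))ds}\,dm=\int\mathbb E\Big[\mathcal J_{\Phi_{-t,0}}(z)\,e^{-\int_0^tV(\hat\Phi_{-t,-s}(z))ds}\Big]dm=1 .$$
This is (4).

**Contraction.** Run the inverse flow from $z\sim m$. By (b) and (3), $\mathbb Eg_1=\kappa$ and $\mathbb EN=n\kappa$ at all times. Jensen's inequality in (4) gives
$$(n-1)\,\mathbb E\int_0^tg_2\,ds\le\mathbb E\int_0^t(N-g_1)\,ds=(n-1)\kappa t .$$
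By (6) with $c=1$,
$$\mathbb E\log|\nabla\bar\Psi_t(\theta)u|=\mathbb E\int_0^t\Big(\frac{n-1}2g_2-\frac{n+1}2g_1\Big)ds\le-\kappa t .$$
Finally, a linear map $A$ with top right singular vector $a$ satisfies $|Au|\ge\|A\|\,|\langle u,a\rangle|$. The average of $\log|\langle u,a\rangle|$ over uniform $u$ is a finite constant $-C_n$. This proves (c). ∎

## D Proof of Theorem 1

### D.1 A cap that shrinks backwards

**Lemma 5.** *Let $n\ge2$. There are constants $T>0$ and $A\ge1$, a point $w\in S$ with strictly positive coordinates, and an open spherical cap $\mathcal C\subset U$ centred at $w$, such that with positive probability*
$$\operatorname{diam}\bar\Psi_{kT}(\mathcal C)\le e^{-2k}\quad\text{and}\quad\inf_{\mathcal C}|\Psi_{kT}|\ge A^{-1}e^{kT/2}\qquad\text{for all integers }k\ge0. \tag{8}$$

*Proof.* Choose $T$ with $C_n-\kappa T\le-3$. The maps $F_k=\Phi_{-(k+1)T,-kT}^{-1}$ are i.i.d. Let $\theta_0\sim\mu$ be independent of them, and put $\theta_{k+1}=\bar F_k(\theta_k)$. The Markov chain $(\theta_k,F_k)$ is stationary.

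The inverse process has generator $\frac12\sigma^2\Delta+\phi\cdot\nabla$, which is elliptic on the connected set $U$. By (F4), the chain can reach any set of positive stationary measure in one step, from any state. It is therefore ergodic.

For $\rho\le1/2$, let $\mathcal C_k$ be the closed cap of geodesic radius $\rho\,\sigma(\theta_k)$ about $\theta_k$. Put
$$\ell_k=\sup_{\mathcal C_k}\log\|\nabla\bar F_k\|,\qquad r_k=\inf_{\mathcal C_k}\log|F_k| .$$
On $S\cap U$ we have $1/|F_k|\le\|F_k^{-1}\|_S$ and $\|\nabla\bar F_k\|\le\|\nabla F_k\|/|F_k|$. So $\ell_k^+$ and $r_k^-$ are integrable, by Lemma 2 and (F2).

As $\rho\downarrow0$, the variables $\ell_k$ and $r_k$ converge monotonically to the values at $\theta_k$. By Proposition 2, and since $\gamma_n>1/2$, we can fix $\rho$ with $\mathbb E\ell_0<-2$ and $\mathbb Er_0>T/2$. Also $\log\sigma\in L^1(\mu)$, because $\sigma(\theta)\ge\min_i|\theta^i|$ on $U$. Birkhoff's theorem now gives a finite random $A\ge1$ such that, for all $k$,
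$$\sum_{j<k}\ell_j\le\log A-2k,\qquad\sum_{j<k}r_j\ge\frac{kT}2-\log A,\qquad\sigma(\theta_k)\ge\frac{e^{-k}}A. \tag{9}$$

Let $\theta'$ be within geodesic distance $\rho/A^2$ of $\theta_0$. By induction on $k$, the point $\bar\Psi_{kT}(\theta')$ is within $\rho e^{-2k}/A$ of $\theta_k$, and hence lies in $\mathcal C_k$. This gives both bounds in (8) for the cap of radius $\rho/A^2$ about $\theta_0$.

By Fubini's theorem, there are a deterministic $w$ in the open positive orthant and a deterministic $A$ such that (9) has positive probability when $\theta_0=w$. ∎

### D.2 A block that sends the other directions close to $K$

Let $K_\varepsilon=\{x:\sigma(x)<\varepsilon|x|\}$.

**Lemma 6.** *For every $\varepsilon>0$ there is $h\in(0,T]$ such that $\Phi_h(S\setminus\mathcal C)\subset K_\varepsilon$ with positive probability.*

*Proof.* Consider the ODE $\dot y=-w\mathbf 1^\top\phi(y)$, where $\mathbf 1$ is the all-ones vector. Its solution from $x$ is $x-a(s)w$, where $0\le a(s)\le a_*(x):=\max_i\phi(x^i/w^i)$ and $\dot a\ge(\min_iw^i)(a_*-a)$. So the solution converges, uniformly for $x\in S$, to
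$$R(x)=x-a_*(x)w\in K.$$
The only zero of $R$ on $S$ is $w$, so $R(S\setminus\mathcal C)$ is a compact subset of $K\setminus\{0\}$. Hence for some $s$, the time-$s$ map of the ODE sends $S\setminus\mathcal C$ into a compact subset of the open set $K_\varepsilon$.

Now drive (2) on $[0,h]$ by $W_t-(ts/h)\,w\mathbf 1^\top$. By Brownian scaling, the resulting map has the law of the time-one flow of
$$dX=\sqrt h\,dW\phi(X)-s\,w\mathbf 1^\top\phi(X)\,dt .$$
As $h\to0$, this flow converges to the time-$s$ map of the ODE, uniformly on $S$ in probability, by Gronwall's lemma and (F2). For small $h$, the required event thus has positive probability for the shifted driver. By the Cameron–Martin theorem, it has positive probability for $W$. ∎

### D.3 Induction on the width

We prove $(P_n)$, and that $\Phi_\infty$ has at most one zero on $S$. For $n=1$, both follow from the explicit solution. Let $n\ge2$, assume $(P_{n-1})$, and fix $\lambda\in(0,1/2)$.

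**Step 1: a trap around $K$.** Let $O_s=\bigcup_{|I|=n-1}O_{I,s}$, which is an open cone. If $y\in K$ and $y^i<0$, then $y\in O_{[n]\setminus\{i\},s}$. So $O_s$ contains the compact set $K\cap S$, and therefore contains some $K_\varepsilon$.

On $O_s$, the post-activations are those of a subnetwork of width $n-1$. By $(P_{n-1})$, there are deterministic constants $\varepsilon$ and $A$ such that the event
$$K_\varepsilon\subset O_s,\qquad \sigma(\Phi_{s,t}(y))\le Ae^{-\lambda(t-s)}|y|\quad\text{for all }y\in O_s,\ t\ge s \tag{10}$$
has positive probability. We take the same $A$ in (8) and (10). Note also that every point of $O_s$ converges to a non-zero limit.

**Step 2: good times.** Take $h$ from Lemma 6 for this $\varepsilon$. Let $\mathcal E$ be the intersection of the event (8), the event of Lemma 6, and the event (10) with $s=h$. These depend on the increments of $W$ on $(-\infty,0]$, $[0,h]$ and $[h,\infty)$ respectively. Hence $\mathbb P(\mathcal E)>0$.

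Let $t_1<t_2<\cdots$ be the positive multiples of $T$ at which the time-shifted event $\mathcal E$ occurs, and put $t_0=0$. The shift by $T$ is ergodic, so these times have positive density and $t_{l+1}/t_l\to1$. Define
$$\Gamma_l=\sup_{t_l\le t\le t_{l+1}+h}\|\Phi_{t_l,t}\|_S .$$
The quantity $\|\cdot\|_S$ is submultiplicative on homogeneous maps. So $\log\Gamma_l$ is at most the sum, over $t_l/T\le k\le t_{l+1}/T$, of the variables $\log\sup_{0\le r\le T}\|\Phi_{kT,kT+r}\|_S$. These are i.i.d., non-negative and integrable. The strong law gives $\log\Gamma_l=o(t_l)$. Since $\lambda<1/2$,
$$\Gamma:=\sup_{l\ge0}A\,\Gamma_l\,e^{\lambda(t_{l+1}+h)-t_l/2}<\infty\quad\text{almost surely.}$$

**Step 3: a bound for all inputs.** For $x\in S$, let $j\in\{0,1,\dots,\infty\}$ be maximal such that $\bar\Phi_{t_l}(x)\in\mathcal C$ for all integers $1\le l\le j$. For each such $l$, the shifted event (8) applies to $\Phi_{t_l}^{-1}$ and gives
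$$|\Phi_{t_l}(x)|\le Ae^{-t_l/2}.$$
This bound also holds for $l=0$.

Put $s=t_{j+1}+h$, with $s=\infty$ if $j=\infty$. For finite $t\le s$, take the largest $l\le j$ with $t_l\le t$. Then $t\le t_{l+1}+h$, so
$$\sigma(\Phi_t(x))\le|\Phi_t(x)|\le A\,\Gamma_l\,e^{-t_l/2}\le\Gamma e^{-\lambda t}.$$

If $j<\infty$, then $\bar\Phi_{t_{j+1}}(x)\notin\mathcal C$, and so $\Phi_s(x)\in K_\varepsilon\subset O_s$. For $t\ge s$, the bound (10) gives
$$\sigma(\Phi_t(x))\le Ae^{-\lambda(t-s)}|\Phi_s(x)|\le A\Gamma e^{-\lambda t}.$$
These bounds are uniform in $x$. Letting $\lambda\uparrow1/2$ along a sequence proves $(P_n)$.

Lemma 4 with $I=[n]$ now gives the uniform convergence of $\Phi_t$. The limit takes values in $K$ and maps $U$ into $K\cap\overline U=\partial K$. This proves (a), with upper bounds in place of the two limits. The matching lower bounds are proved at the end of Appendix E and are not used before then.

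**Step 4: at most one zero.** If $j<\infty$, then $\Phi_\infty(x)\ne0$ by Step 1. The points with $j=\infty$ belong to $\bar\Phi_{t_l}^{-1}(\mathcal C)$ for every $l\geq1$. By (8), the diameters of these sets tend to zero. So there is at most one such point.

### D.4 The exceptional ray

Suppose $s_k\to\infty$, $\theta_k\in S$ and $\inf_k\sigma(\theta_k)>0$. The points $\zeta_k=\bar\Phi_{s_k}^{-1}(\theta_k)$ satisfy
$$|\Phi_{s_k}(\zeta_k)|=\frac{\sigma(\Phi_{s_k}(\zeta_k))}{\sigma(\theta_k)}\longrightarrow0 .$$
By uniform convergence, every limit point of $(\zeta_k)$ is a zero of $\Phi_\infty$. Hence a zero $\xi\in S$ exists. It is unique by Step 4, so
$$\bar\Phi_{s_k}^{-1}(\theta_k)\longrightarrow\xi. \tag{11}$$
Take $s_k=k$ and $\theta_k=\theta\sim\mu$, independent of $W$. Each $\zeta_k$ then has law $\mu$, by Proposition 2(b). So $\xi\sim\mu$, which proves (b).

Since $\Phi_\infty=\Phi_{t,\infty}\circ\Phi_t$, the point $\xi_t$ is the zero of $\Phi_{t,\infty}$ on $S$. It is a fixed function of the increments of $W$ after time $t$. So $(\xi_t)$ is stationary and ergodic, and $\xi_t$ is independent of the increments before $t$. It follows that
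$$\big(\Phi_{t-r,t}^{-1}(\xi_t)\big)_{0\le r\le t}\ \text{ is a copy of the inverse process started from }\mu. \tag{12}$$

The increments $\log|\Phi_{k,k+1}(\xi_k)|=-\log|\Phi_{k,k+1}^{-1}(\xi_{k+1})|$ therefore have mean $-\gamma_n$. Birkhoff's theorem gives $k^{-1}\log|\Phi_k(\xi)|\to-\gamma_n$.

By (12), (5), (6) and the integrability of $\log\sigma$ under $\mu$, the stationary variables
$$\sup_{k\le t\le k+1}\Big(\big|\log\sigma(\Phi_{k,t}(\xi_k))\big|+\big|\log|\Phi_{k,t}(\xi_k)|\big|\Big)$$
are integrable. They are thus $o(k)$ almost surely, which proves (c). ∎

## E Proof of Theorem 2

We work on the almost sure event on which the preceding results hold for every subnetwork and every integer starting time $s\geq 0$. Let $\xi^I_s\in\mathbb R^I$ be the exceptional direction of subnetwork $I$ started at time $s$. Put
$$\Lambda_{I,s}=\{y\in O_{I,s}:\ y_I\in(0,\infty)\,\xi^I_s\}.$$

**A local description.** On $O_{I,s}$ the flow equals $\Phi^I$, and the coordinates outside $I$ have strictly negative limits. By Theorem 1(b) for the subnetwork,
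$$\Phi_s(\Sigma_I)\cap O_{I,s}=\Lambda_{I,s}. \tag{13}$$
Conversely, let $x\in\Sigma_I$. Its coordinates outside $I$ have strictly negative limits, so Lemma 3 shows that $\Phi_s(x)\in O_{I,s}$ for all large $s$. Also $\Phi_{s,s+1}(O_{I,s})\subset O_{I,s+1}$. Thus
$$\Sigma_I=\bigcup_{s\geq0}\Phi_s^{-1}(\Lambda_{I,s}), \tag{14}$$
and this is an increasing union of relatively open subsets of $\Sigma_I$.

**Part (a).** Let $x\in\Sigma_I$. By (14), after some time the neurons outside $I$ stay inactive, and those in $I$ follow the exceptional ray of subnetwork $I$. Theorem 1(c) at width $|I|$ gives the rate $\gamma_{|I|}$. It also shows that this ray visits the open positive orthant of $\mathbb R^I$ at arbitrarily large times.

**Part (b).** The displacement under $\Phi^I$ is a homogeneous function of $y_I$, and it is bounded in time by Lemma 4. So there are finite numbers $c_{j,s}\ge0$ such that
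$$\Lambda_{I,s}=\{y:\ y_I=r\xi_s^I\text{ for some }r>0,\ \ y^j<-rc_{j,s}\text{ for all }j\notin I\}.$$
This is a non-empty open convex subset of a linear space of dimension $n+1-|I|$. By (13), (14) and Proposition 1(c), $\Sigma_I$ is an embedded $C^1$ submanifold of that dimension. By (F5), it is homeomorphic to $\mathbb R^{n+1-|I|}$.

**Part (c).** Since $\Phi_\infty$ is continuous, the closure of $\Sigma_I$ in $U$ is contained in $\bigcup_{I'\supset I}\Sigma_{I'}$.

For the reverse inclusion, we first show that $\xi\in\overline{\Sigma_I}$. Let $\theta_s\in S$ be the direction of the point with $y_I=\xi_s^I$ and $y^j=-c_{j,s}-1$ for $j\notin I$. The sequence $\sigma(\theta_s)$ is stationary and strictly positive. So it stays bounded away from zero along a random subsequence. Along that subsequence, the points $\bar\Phi_s^{-1}(\theta_s)\in\Sigma_I$ converge to $\xi$, by (11).

Now let $I\subset I'$ and $x\in\Sigma_{I'}$. Choose $s$ with $y=\Phi_s(x)\in\Lambda_{I',s}$. Apply the previous paragraph to subnetwork $I'$ started at time $s$. It shows that $y_{I'}$ is a limit of points in the cell $I$ of that subnetwork. Keep the other coordinates of $y$ fixed. Since $O_{I',s}$ is open, the resulting points eventually lie in $\Phi_s(\Sigma_I)$. Hence $x\in\overline{\Sigma_I}$. ∎

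**The lower bounds in Theorem 1(a).** The cone $\Sigma_{\{1\}}$ is non-empty, and its points decay at rate $\gamma_1=1/2$. This gives the lower bound for $\|\phi\circ\Phi_t\|_S$. Since $\Phi_\infty$ takes values in $K$, we also have $\|\Phi_t-\Phi_\infty\|_S\ge\|\phi\circ\Phi_t\|_S$. ∎

## F Proof of Theorem 3

The derivative of the flow is constant along rays, so the matrices $\nabla\Phi_{k,k+1}(\xi_k)$ generate a stationary ergodic cocycle.

Let $J_r=\nabla\Psi_r(\theta)$, with $\theta\sim\mu$ independent of $W$. By the independence used in (12), the path $(\nabla\Phi_r(\xi))_{r\le t}$ has the law of $(J_{t-r}J_t^{-1})_{r\le t}$. The moment bounds of B.2 justify both the Furstenberg–Kesten theorem and interpolation between integer times. Hence $\chi_n$ exists, and
$$\chi_n=\lim_{t\to\infty}t^{-1}\,\mathbb E\log\|J_t^{-1}\| .$$

**General bounds.** Take an initial orthonormal basis with last vector $\nu$. Then $J_t^{-\top}\nu=(v_{n-1}/v_n)\,q_n$, with the convention $v_0=1$. By (6) with $c=1$,
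$$d\log|J_t^{-\top}\nu|=-dM_n+\big(\tfrac12N-g_n\big)dt. \tag{15}$$
Since $\mathbb EN/2=\gamma_n$ and $g_n\le1$, we get $\chi_n\ge\gamma_n-1$. This is positive for $n\ge4$.

For the upper bound, use $\|J_t^{-1}\|\le\sqrt n\max_i|J_t^{-\top}e_i|$, where $(e_i)$ is the standard basis. Apply (15) to each $e_i$, and use $g_n\ge0$ and $\mathbb E|M_n(t)|\le\sqrt t$. This gives $\chi_n\le\gamma_n$.

**Widths 1 and 2.** The explicit solution gives $\chi_1=-1/2$.

For $n=2$, formulas (6) and (3) give $\mathbb E\log v_1=\mathbb E\log v_2=\gamma_2t$. In the frames $(\xi_k,\xi_k^\perp)$, the forward cocycle is therefore triangular, with diagonal exponents $-\gamma_2$ and $0$. The Lyapunov exponents of an integrable triangular cocycle are its diagonal exponents [22]. So $\chi_2=0$.

**Width 3.** Start with $q_1=\theta$ and $q_3=\nu\perp\theta$. When $N=1$, we have $1-g_3=g_1+g_2$. So at all times
$$\tfrac12N-g_3\ge\tfrac12N-1+(g_1+g_2)\mathbf 1_{N=1}.$$
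Here $\mathbb E(N/2-1)=\gamma_3-1=-1/7$. Three of the seven active orthants have $N=1$, and on each of them $g_1$ has conditional mean $1/3$. Thus $\mathbb E[g_1\mathbf 1_{N=1}]=1/7$, and these two terms cancel.

For a deterministic initial frame, set
$$b(\theta,\nu)=\mathbb E\int_0^1g_2\mathbf 1_{N=1}\,dt.$$
By (15), the Markov property at integer times, and the stationarity of $q_1$,
$$\chi_3\ge\int\inf_{\nu\perp\theta,\ |\nu|=1}b(\theta,\nu)\,d\mu(\theta).$$
By bounded convergence, $b$ is continuous in $\nu$. It therefore suffices to show that $b(\theta,\nu)>0$ for every unit $\nu\perp\theta$ whenever $\theta^1>0$ and $\theta^2,\theta^3<0$.

Until $Z_t=\Psi_t(\theta)$ leaves this open orthant, we have $D_t=\operatorname{diag}(1,0,0)$. During that time $J_te_2=e_2$ and $J_te_3=e_3$, so the last two coordinates of $J_t^{-\top}\nu$ remain $(\nu^2,\nu^3)$. This pair is non-zero, because $\nu\perp\theta$ and $\theta^1\ne0$.

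The vector $q_2$ is parallel to the cross product $Z_t\times J_t^{-\top}\nu$. Hence, on this initial time interval, $g_2=0$ if and only if
$$\nu^3Z_t^2-\nu^2Z_t^3=0,$$
where superscripts denote coordinates. The process on the left has quadratic variation of rate $(|\nu^2|^2+|\nu^3|^2)\,\sigma(Z_t)^2>0$, so it cannot vanish on an interval. Thus $b(\theta,\nu)>0$, and $\chi_3>0$.

**Other inputs.** Let $x\in\Sigma_I$, and choose an integer $s$ with $y=\Phi_s(x)\in\Lambda_{I,s}$. On the open set $O_{I,s}$ the flow equals $\Phi^I$. So the $I\times I$ block of $\nabla\Phi_{s,t}(y)$ is the derivative of subnetwork $I$ on its exceptional ray, which has exponent $\chi_{|I|}$. Since $\nabla\Phi_s(x)$ is invertible, the last assertion of the theorem follows. ∎
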